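\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.} }

\title{The Variance Ranking of Adjustment Sets\\ for Discrete Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several adjustment sets identify the same causal effect, the causal graph alone singles out one with the smallest asymptotic variance. Kuipers and Moffa showed that this breaks down beyond leading order for a v-structure on three binary nodes, where either of the two available sets can be the better one. We determine what happens in every directed acyclic graph with discrete variables. Call a valid set irreducible if none of its members is d-separated from the outcome by the exposure and the other members. Every valid set can be pruned to an irreducible one without loss of precision. Our main result is that the graph says nothing about the sets that remain: every ranking of the irreducible sets by variance occurs, at all large sample sizes $N$, in a strictly positive network whose outcome table is perturbed at order $N^{-1/2}$. If all nodes are binary, every pair of irreducible sets still has a crossover at this scale. Consequently, a set that is best to second order for all parameter values exists if and only if the asymptotically optimal set consists of parents of the exposure.
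\end{abstract}

\section{Introduction}

A causal Bayesian network encodes assumptions about a data generating mechanism in a directed acyclic graph (DAG). From the graph one can decide whether the effect of an exposure $X$ on an outcome $Y$ is identified by adjusting for a set of covariates $A$ \citep{pearl95,shpitser10}, that is, whether
\begin{equation}\label{eq:adjust}
p(Y\mid \mathrm{do}(X))=\sum_a p(Y\mid X,A=a)\,p(A=a).
\end{equation}
Many sets are usually valid in this sense, and their estimators differ in precision.

At leading order in the sample size $N$, the choice among them is well understood. \citet{henckel22} constructed from the graph a valid set $O$ that minimises the asymptotic variance in every linear model, and \citet{rotnitzky20} proved the same for non-parametric estimators. With hidden variables an optimal set need not exist. Building on \citet{runge21}, \citet{kim26} recently characterised the graphs in which it does.

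Less is known beyond leading order. \citet{kuipers22} computed the variances of the adjusted and unadjusted estimators for the binary v-structure $X\to Y\leftarrow Z$. They found that $O=\{Z\}$ loses to the empty set when the effect of $Z$ on $Y$ is below a threshold of order $N^{-1/2}$. Related finite-sample costs of stratification appear in \citet{miratrix13} for randomised experiments and in \citet{kuroki16} for direct and indirect effects, while \citet{hahn22} and \citet{herren23} show that merging strata which are irrelevant to the outcome lowers the variance. \citet{kelley26} compare two regression adjustments to second order, in the manner of \citet{hodges70}. For general graphs, \citet{rutsch25} give criteria that exclude some sets from being optimal in finite samples from linear Gaussian models. For discrete networks these works leave open which comparisons between valid sets the graph can still decide.

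Here we answer this question for every DAG. One rule survives: a covariate that is d-separated from $Y$ by $X$ and the rest of the set should be dropped. We call a valid set \emph{irreducible} when this rule no longer applies, and prove three results.
\begin{itemize}
\item Any two irreducible sets have a crossover at scale $N^{-1/2}$ in a network with binary nodes (Theorem~\ref{thm:pair}).
\item With larger state spaces, the variance differences between all the irreducible sets can be prescribed simultaneously, up to a common factor. Every ranking therefore occurs, including those with $O$ in last place (Theorem~\ref{thm:main}, our main result).
\item The graph determines a best set to second order exactly when every member of $O$ is a parent of $X$ (Corollary~\ref{cor:graph}).
\end{itemize}
The v-structure is the smallest case, with two irreducible sets and two rankings. We also show by example that the main result fails if the nodes must be binary, or if the network may not vary with $N$.

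\section{Causal Estimates for a Discrete Network}

Let $G$ be a DAG on $n$ nodes in which $Y$ is a descendant of $X$. Both $X$ and $Y$ are binary. The other nodes are the \emph{covariates}, each with a finite number of states, at least two. A \emph{network} on $G$ is a choice of conditional probability tables, and it is \emph{positive} if all their entries are positive.

The \emph{causal} nodes are the nodes other than $X$ on directed paths from $X$ to $Y$, so they include $Y$. The causal nodes and their descendants are \emph{forbidden}, and the remaining covariates are \emph{permitted}. A set is valid if and only if it consists of permitted nodes and d-separates $X$ from $Y$ once the first edge of every directed path from $X$ to $Y$ is deleted \citep{shpitser10,zander19}. The parents of $X$ form a valid set. So does the set $O$ of all permitted parents of causal nodes \citep{henckel22}.

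We use two equivalent descriptions of d-connection given a set $S$ \citep[see][]{shachter98}. The first asks for a path with no non-collider in $S$ on which every collider is in $S$ or has a descendant there. The second asks for an \emph{open walk}: nodes may repeat, and each interior occurrence of a node is a collider exactly when that node is in $S$.

For a valid set $A$ with values $a$, write
\[
p_a=p(A=a),\qquad \pi_{xa}=p(X=x\mid A=a),\qquad \mu_{xa}=p(Y=1\mid X=x,A=a),
\]
and $\sigma_{xa}^2=\mu_{xa}(1-\mu_{xa})$. The empty set has a single value. By Equation~\eqref{eq:adjust} the total causal effect is $\tau=\sum_a p_a(\mu_{1a}-\mu_{0a})$. Among $N$ independent observations, let $N_a$ count those with $A=a$. Let $N_{xa}$ count those that also have $X=x$, and let $\bar Y_{xa}$ be their mean outcome. The estimator based on $A$ is
\begin{equation}\label{eq:est}
M_A=\sum_{a:\,N_a>0}\frac{N_a}{N}\left(\bar Y_{1a}-\bar Y_{0a}\right).
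\end{equation}
It is defined on the event $\mathcal E_A$ that every observed stratum contains both values of $X$. Off this event we let $M_A$ be any function of the data with values in $[-1,1]$, and none of our results depends on the choice. In the v-structure, $M_\emptyset$ and $M_{\{Z\}}$ are the estimators $R$ and $M$ of \citet{kuipers22}.

\subsection{Exact Variance}

Consider a positive network, and let $\tilde M_A$ be given by Equation~\eqref{eq:est} with $\mu_{xa}$ in place of $\bar Y_{xa}$ whenever $N_{xa}=0$. It differs from $M_A$ only on an event of exponentially small probability. Given the observed values of $(X,A)$, the cell means are independent and unbiased. Hence $E[\tilde M_A]=\tau$, and the law of total variance gives
\begin{equation}\label{eq:exact}
V[\tilde M_A]=\frac1N V[\mu_{1A}-\mu_{0A}]+\frac1{N^2}\sum_{x,a}\sigma^2_{xa}\,E\left[\frac{N_a^2}{N_{xa}};\,N_{xa}>0\right].
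\end{equation}

Fix a cell and put $p=p_a\pi_{xa}$, $q=p_a-p$, $k=N_{xa}$ and $l=N_a-k$. If $k_\nu$ denotes a binomial variable with parameters $\nu$ and $p$, then for any function $\psi$ the multinomial distribution satisfies
\[
E[l\,\psi(k)]=Nq\,E[\psi(k_{N-1})],\qquad E[l(l-1)\psi(k)]=N(N-1)q^2E[\psi(k_{N-2})].
\]
Since $(k+l)^2/k=k+2l+l/k+l(l-1)/k$, we obtain for $N\ge2$
\begin{equation}\label{eq:cell}
E\left[\frac{N_a^2}{N_{xa}};\,N_{xa}>0\right]=Np+2Nq\left\{1-(1-p)^{N-1}\right\}+NqH_{N-1}(p)+N(N-1)q^2H_{N-2}(p),
\end{equation}
where $H_\nu(p)=E[1/k_\nu;\,k_\nu>0]$. This is the hypergeometric sum met by \citet{kuipers22}, so larger graphs require no new special functions.

\subsection{Redundant Covariates}

A member $v$ of a valid set $B$ is \emph{redundant} if it is d-separated from $Y$ given $(B\setminus\{v\})\cup\{X\}$. A valid set with no redundant member is \emph{irreducible}. Deleting redundant members is known not to increase the asymptotic variance \citep{rotnitzky20}. The finite-sample version below is a Rao--Blackwell form of the comparisons in \citet{hahn22} and \citet{herren23}.

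\begin{proposition}\label{prop:prune}
Let $A$ be obtained from a valid set $B$ by deleting redundant members one at a time. Then $A$ is valid and $\mathcal E_B\subseteq\mathcal E_A$. For every positive network, every $N$ and every convex loss $\rho$,
\[
E[\rho(M_A-\tau);\,\mathcal E_B]\le E[\rho(M_B-\tau);\,\mathcal E_B].
\]
\end{proposition}

\begin{proof}
For validity it suffices to treat $A=B\setminus\{v\}$. Suppose that the graph in the validity criterion contains a walk from $Y$ to $X$ that is open given $A$, and stop it at its first visit to $X$. If it avoids $v$ then it is open given $B$, contradicting the validity of $B$. Otherwise its part up to the first visit to $v$ is open given $A\cup\{X\}$, contradicting redundancy.

The strata of $A$ are unions of strata of $B$, so $\mathcal E_B\subseteq\mathcal E_A$. Successive deletions give $p(Y\mid X,B)=p(Y\mid X,A)$. Condition on all observed values of $(X,B)$ and on the sum of the outcomes in each cell $(x,a)$. The outcomes within such a cell are exchangeable, so each has conditional mean $\bar Y_{xa}$. On $\mathcal E_B$ the conditional mean of $M_B$ is therefore $M_A$, and Jensen's inequality applies.
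\end{proof}

\section{Asymptotic Behaviour}

Expanding Equation~\eqref{eq:cell} as in Appendix~\ref{app:expand} gives
\begin{equation}\label{eq:expand}
V[M_A]=\frac{L_A}{N}+\frac{K_A}{N^2}+O(N^{-3}),
\end{equation}
with
\begin{equation}\label{eq:LK}
L_A=V[\mu_{1A}-\mu_{0A}]+\sum_{x,a}p_a\frac{\sigma^2_{xa}}{\pi_{xa}},\qquad
K_A=\sum_{x,a}\sigma^2_{xa}\frac{1-\pi_{xa}}{\pi_{xa}^2}.
\end{equation}
For given state spaces, the remainder is uniform over networks whose table entries are bounded below by a positive constant. The bias is exponentially small, so everything we derive from Equation~\eqref{eq:expand} also holds for the mean squared error. Note that $K_A$ contains no factor $p_a$. A rare stratum costs as much at second order as a common one, and our constructions rest on this fact.

For $A\ne B$ as in Proposition~\ref{prop:prune}, we have
\begin{equation}\label{eq:strict}
L_A\le L_B,\qquad K_A<K_B .
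\end{equation}
Indeed, each value $a$ is refined by at least two values $b$, all with $\mu_{xb}=\mu_{xa}$, and $\pi_{xa}$ is the average of the $\pi_{xb}$ with weights $p_b/p_a$. The first inequality follows from the convexity of $1/\pi$. The second holds because $(1-\pi)/\pi^2$ is positive and decreasing on $(0,1)$, and some $\pi_{xb}$ is at most $\pi_{xa}$.

When $X$ is independent of $A$, with $p(X=1)=p_X$, we can substitute $\sum_ap_a\sigma^2_{xa}=V[Y\mid X=x]-V[\mu_{xA}]$ to find
\begin{equation}\label{eq:rand}
L_A=L_0-\frac{V[(1-p_X)\mu_{1A}+p_X\mu_{0A}]}{p_X(1-p_X)},\qquad
L_0=\frac{V[Y\mid X=1]}{p_X}+\frac{V[Y\mid X=0]}{1-p_X},
\end{equation}
where $L_0$ does not involve $A$.

\subsection{A Collider with Many Parents}

We start with a case that can be solved explicitly. Let $Y$ have independent binary parents $X,Z_1,\dots,Z_d$, and let there be no other nodes. All $2^d$ sets of covariates are valid and irreducible. For a set $S$ of covariates, let $\phi_S$ be the product of its members, each standardised to mean zero and variance one. These functions are orthonormal. Suppose that
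\[
p(Y=1\mid X=x,Z_1,\dots,Z_d)=q_x+\sum_{S\ne\emptyset}C_S\phi_S,\qquad C_S=O(N^{-1/2}),
\]
with $q_0,q_1\in(0,1)$. Conditioning on $A$ retains exactly the terms with $S\subseteq A$. Moreover $A$ has $2^{|A|}$ strata, one for each of its subsets. Equations~\eqref{eq:expand} and \eqref{eq:rand} then give
\begin{equation}\label{eq:star}
V[M_A]-V[M_\emptyset]=\frac{1}{Np_X(1-p_X)}\sum_{\emptyset\ne S\subseteq A}\left(\frac{\kappa}{N}-C_S^2\right)+O(N^{-5/2}),
\end{equation}
where
\[
\kappa=\frac{q_1(1-q_1)(1-p_X)^2}{p_X}+\frac{q_0(1-q_0)p_X^2}{1-p_X}.
\]

For $d=1$, with $p(Z_1=1)=p_Z$ and outcome probabilities $q_x\pm C$, the single coefficient is $2C\sqrt{p_Z(1-p_Z)}$. We recover the threshold $C^*=\sqrt{\kappa/\{4Np_Z(1-p_Z)\}}$ of \citet{kuipers22}. For general $d$, each main effect and each interaction is measured against the same threshold $\kappa/N$. By M\"obius inversion, any function $f$ of the sets can be written as $f(A)-f(\emptyset)=\sum_{\emptyset\ne S\subseteq A}\tilde f(S)$. Taking $NC_S^2=\kappa-c\tilde f(S)$ for a small $c>0$ makes the leading term of Equation~\eqref{eq:star} proportional to $f(A)-f(\emptyset)$. All $(2^d)!$ rankings therefore occur.

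In a general DAG there is no such orthogonal basis. Covariates screen each other off, conditioning opens colliders, and a set with more information about $Y$ need not have more strata. The next two lemmas provide a substitute.

\subsection{Telling Irreducible Sets Apart}

The first lemma, proved in Appendix~\ref{app:order}, puts the irreducible sets in an order such that each has a connection to $Y$ which any given earlier set lacks.

\begin{lemma}\label{lem:order}
The irreducible sets can be listed as $B_1,\dots,B_r$, and each pair $(j,v)$ with $v\in B_j$ can be given a set of covariates $Q_{jv}$ not containing $v$, so that:
\begin{enumerate}
\item[(i)] $v$ is d-connected to $Y$ given $B_j\cap Q_{jv}$ in the subgraph induced by $Q_{jv}\cup\{v,Y\}$;
\item[(ii)] whenever $i<j$, some $v\in B_j\setminus B_i$ satisfies $B_i\cap Q_{jv}=B_j\cap Q_{jv}$.
\end{enumerate}
\end{lemma}

The second, proved in Appendix~\ref{app:signal}, turns such a connection into a rare event which one set can detect and the other cannot.

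\begin{lemma}\label{lem:signal}
Let $v\in B_j$ and $0<\epsilon<1$. There is a positive binary network on the subgraph of permitted nodes, and a node $W\in O$ called the signal, such that:
\begin{enumerate}
\item[(a)] $p(W=1)\le\epsilon$;
\item[(b)] $W$ is independent of every set $A$ of permitted nodes with $v\notin A$ and $A\cap Q_{jv}=B_j\cap Q_{jv}$;
\item[(c)] $V[E[W\mid B_j]]\ge\frac12V[W]$ and $\max_b E[W\mid B_j=b]\ge\frac12$.
\end{enumerate}
\end{lemma}

Signals will enter the outcome in two ways. Let $X$ be a fair coin independent of the vector $\mathbf Z$ of permitted nodes. Let $m$ and $h$ be functions of $\mathbf Z$ with $0<m\le\frac12$, and suppose that for small $C$
\begin{equation}\label{eq:outcome}
p(Y=1\mid X=0,\mathbf Z)=m+Ch,\qquad p(Y=1\mid X=1,\mathbf Z)=1-m+Ch .
\end{equation}
For a valid set $A$, put $m_a=E[m\mid A=a]$ and $h_a=E[h\mid A=a]$, and define
\[
k(A)=\sum_a m_a(1-m_a),\qquad g(A)=V[h_A].
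\]
Equation~\eqref{eq:rand} gives $L_A=L_0-4C^2g(A)$, and Equation~\eqref{eq:LK} gives $K_A=4k(A)-4C^2\sum_ah_a^2$. Provided the tables stay bounded away from zero,
\begin{equation}\label{eq:costgain}
V[M_A]=\frac{L_0}{N}+\frac4N\left\{\frac{k(A)}{N}-C^2g(A)\right\}+O(C^2N^{-2}+N^{-3}).
\end{equation}
Thus $m$ controls the cost $k$ of a set and $h$ controls its gain $g$, and we can choose the two separately.

\subsection{Crossovers in Binary Networks}

A single signal is enough to compare two sets.

\begin{theorem}\label{thm:pair}
Any two distinct irreducible sets can be labelled $A$ and $B$ so that the following holds. There are constants $\alpha,\beta,C_0>0$ and positive binary networks on $G$, indexed by $|C|\le C_0$ and differing in a single table that is affine in $C$, for which
\[
V[M_B]-V[M_A]=\frac{\alpha}{N^2}-\frac{\beta C^2}{N}+O(C^2N^{-2}+N^{-3}).
\]
In particular, for all large $N$, the set $A$ is better when $C=0$ and the set $B$ is better when $C\neq0$ is fixed. To leading order the crossover is at $|C|=\sqrt{\alpha/(\beta N)}$.
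\end{theorem}

\begin{proof}
Let $A=B_i$ and $B=B_j$ with $i<j$, and take $v$ from Lemma~\ref{lem:order}(ii). Give the permitted nodes the network of Lemma~\ref{lem:signal} with $\epsilon=2^{-n-5}$, and let $X$ be an independent fair coin. Put $m=\epsilon+W/4$ and $h=W$. As $W$ is independent of $A$,
\[
g(A)=0,\qquad k(A)\le2^n\cdot\tfrac54\epsilon<\tfrac1{16}.
\]
By Lemma~\ref{lem:signal}(c) we have $g(B)>0$, and some $m_b$ is at least $\frac18$, so that $k(B)\ge\frac1{16}$. Equation~\eqref{eq:costgain} gives the claim with $\alpha=4\{k(B)-k(A)\}$ and $\beta=4g(B)$, once we realise Equation~\eqref{eq:outcome} on $G$.

Since $W\in O$, it has a causal child $Y'$. Choose a directed path from $X$ to $Y$ through $Y'$. Let each node on it other than $X$ and $Y'$ copy its predecessor, with an independent error of probability $\eta>0$. Let the table of $Y'$ depend only on its predecessor and on $W$, and let all other forbidden nodes be fair coins. The four probabilities $p(Y=1\mid X,W)$ are an affine function of the four free entries in the table of $Y'$, and this function tends to the identity as $\eta\to0$. For small $\eta$ it is invertible, and the preimage of the values in Equation~\eqref{eq:outcome} lies in $(0,1)^4$ at $C=0$. The same then holds for $|C|\le C_0$ if $C_0$ is small.
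\end{proof}

This contrasts with linear Gaussian models, where a valid set with at least as many members as $O$ never improves on $O$ \citep{rutsch25}. In binary networks every other irreducible set, however large, can beat $O$ at all large sample sizes.

\subsection{Arbitrary Rankings}

We now use all the signals together.

\begin{theorem}\label{thm:main}
Let $G$ be any DAG in which $Y$ is a descendant of $X$, and let $f$ be any real function on its irreducible sets. There are finite state spaces for the covariates, a constant $c>0$, and for all large $N$ a positive network on $G$, such that
\begin{equation}\label{eq:main}
V[M_A]-V[M_B]=\frac{c\,\{f(A)-f(B)\}}{N^2}+O(N^{-3})
\end{equation}
for all irreducible $A$ and $B$. Only the table of $Y$ varies with $N$. It is an affine function of $N^{-1/2}$ with a positive limit.

In particular, every strict ranking of the irreducible sets is their variance ranking for all large $N$ in such a sequence of networks. The set ranked first is then the unique best among all valid sets.
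\end{theorem}

\begin{proof}
We build gains that are triangular in the order of Lemma~\ref{lem:order}, so that they can be solved for. Gains can only be combined with non-negative weights, so we also need costs that grow quickly along the same order. The rarity of the signals supplies these.

\runin{The Layers}
Each covariate holds a vector of bits, with one bit for each pair $(j,v)$ with $v\in B_j$ and one further bit. The bits with a given index form a layer, and the further bits form layer $0$. Let $D$ be the number of joint states of all the covariates, which depends only on $G$. Set
\[
\Lambda=4^{n+1}D+1,\qquad \lambda_j=\Lambda^{j-r-1}\quad(0\le j\le r),\qquad \epsilon=\lambda_0 .
\]
In layer $(j,v)$ the permitted nodes follow the network of Lemma~\ref{lem:signal} with this $\epsilon$, and we write $W_{jv}$ for its signal. In layer $0$ they are fair coins. These layers and the fair coin $X$ are mutually independent. The layers remain independent given any set of permitted nodes, so conditional expectations of products of distinct signals factorise. By Lemma~\ref{lem:order}(ii) and Lemma~\ref{lem:signal}(b),
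\begin{equation}\label{eq:blind}
\text{for } i<j, \text{ one of the signals } W_{jv},\ v\in B_j, \text{ is independent of } B_i .
\end{equation}

\runin{The Costs}
With an empty product equal to one, define
\[
e_j=\prod_{v\in B_j}W_{jv},\qquad m=\lambda_0+\sum_{j=1}^r\lambda_je_j .
\]
Then $0<m<1/(\Lambda-1)\le\frac12$. For $i<j$, Equation~\eqref{eq:blind} and Lemma~\ref{lem:signal}(a) give $E[e_j\mid B_i]\le\epsilon$ at every value of $B_i$. Hence
\[
E[m\mid B_i]\le\sum_{j=0}^i\lambda_j+\epsilon\sum_{j>i}\lambda_j\le2\lambda_i .
\]
On the other hand, choosing the maximising value from Lemma~\ref{lem:signal}(c) in each layer $(i,v)$ gives a value of $B_i$ at which $E[e_i\mid B_i]\ge2^{-n}$. Writing $k_i=k(B_i)$, we conclude that $2^{-n-1}\lambda_i\le k_i\le2D\lambda_i$. Therefore
\begin{equation}\label{eq:growth}
2^n\sum_{j=1}^{i-1}k_j<\frac{2^{n+1}D\lambda_i}{\Lambda-1}=2^{-n-1}\lambda_i\le k_i .
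\end{equation}

\runin{The Gains}
For $j\ge2$ the set $B_j$ is non-empty by Lemma~\ref{lem:order}(ii). Define
\[
\chi_j=\prod_{v\in B_j}\frac{W_{jv}-E[W_{jv}]}{\sqrt{V[E[W_{jv}\mid B_j]]}},\qquad \Gamma_{ij}=V[E[\chi_j\mid B_i]] .
\]
Factorisation gives $\Gamma_{jj}=1$, and together with Equation~\eqref{eq:blind} it gives $\Gamma_{ij}=0$ for $i<j$. Lemma~\ref{lem:signal}(c) gives $0\le\Gamma_{ij}\le V[\chi_j]\le2^n$ for all $i$. For different $j$ the variables $E[\chi_j\mid B_i]$ depend on different layers and are independent. So for any weights $\theta_j\ge0$,
\begin{equation}\label{eq:gain}
h=\sum_{j=2}^r\sqrt{\theta_j}\,\chi_j\qquad\text{has gain}\qquad g(B_i)=\sum_{j=2}^i\Gamma_{ij}\theta_j .
\end{equation}

\runin{The Weights}
For $i=2,\dots,r$ define recursively
\[
\theta_i=k_i-k_1-\sum_{j=2}^{i-1}\Gamma_{ij}\theta_j-\frac c4\{f(B_i)-f(B_1)\}.
\]
At $c=0$ we have $0<\theta_i\le k_i$ by induction. The upper bound is immediate, and the lower bound follows from $\theta_i\ge k_i-2^n\sum_{j<i}k_j$ and Equation~\eqref{eq:growth}. The weights are continuous in $c$, so we can fix $c>0$ for which they are all still positive. Equation~\eqref{eq:gain} then gives
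\begin{equation}\label{eq:balance}
k(B_i)-g(B_i)=k_1+\frac c4\{f(B_i)-f(B_1)\},\qquad i=1,\dots,r.
\end{equation}

\runin{The Outcome}
It remains to realise Equation~\eqref{eq:outcome} on $G$. Each signal sits at a node of $O$, from which a directed path runs through causal nodes to $Y$. Copy the signal along this path in its own layer, as far as the parent of $Y$. Copy $X$ in the same way in layer $0$. Let every copying step have an independent error of probability $\eta>0$, and let all unused bits be fair coins. The parents of $Y$ then hold a noisy copy of the vector made up of $X$ and the signals, and we let the table of $Y$ depend on this copy alone.

The probabilities $p(Y=1\mid X,\mathbf Z)$ are obtained from the table by applying the transition matrix of the noise. This matrix tends to the identity as $\eta\to0$. For small $\eta$ we can therefore apply its inverse to the values in Equation~\eqref{eq:outcome}, which depend only on $X$ and the signals. The result is a table that is affine in $C$ and positive at $C=0$. With $C=N^{-1/2}$, Equations~\eqref{eq:costgain} and \eqref{eq:balance} give Equation~\eqref{eq:main}.

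For the last assertion take $f$ to be the rank. Any other valid set $B$ can be pruned to an irreducible set $A$. By Equation~\eqref{eq:strict} we have $L_A\le L_B$ for each $N$, and $K_B-K_A$ has a positive limit. So $V[M_A]<V[M_B]$ for all large $N$.
\end{proof}

The networks in this proof leave some edges unused, but the rankings do not depend on that. For each $N$ the variances are polynomials in the table entries, so a strict ranking persists on an open set of networks. Almost all of these are faithful to $G$ \citep{meek95}. Theorems~\ref{thm:pair} and \ref{thm:main} also cover DAGs with hidden covariates, since hiding a node only removes some sets from the comparison.

Theorem~\ref{thm:main} uses covariates with more than two states, and a table that varies with $N$. Appendix~\ref{app:limits} shows that in general neither can be avoided.

\section{Implications for Graphical Selection and Causal Discovery}

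By Proposition~\ref{prop:prune} and Theorem~\ref{thm:main}, the irreducible sets form exactly the shortlist that can be drawn up from the graph. Every other valid set is dominated by one on the list, and every set on the list can be the unique best. We can also identify when the list has only one entry.

\begin{corollary}\label{cor:graph}
When all nodes are observed, the following are equivalent.
\begin{enumerate}
\item[(i)] Some valid set $A$ satisfies $V[M_A]\le V[M_B]+o(N^{-2})$ for every valid set $B$ and every fixed positive binary network on $G$.
\item[(ii)] There is exactly one irreducible set.
\item[(iii)] Every member of $O$ is a parent of $X$.
\end{enumerate}
In this case $O$ dominates every valid set in the sense of Proposition~\ref{prop:prune}, for all state spaces and all $N$.
\end{corollary}

\begin{proof}
A set as in (i) is irreducible by Equation~\eqref{eq:strict}. If there were a second irreducible set, Theorem~\ref{thm:pair} with $C=0$ or $C=C_0$ would contradict (i). Conversely, under (ii) every valid set is pruned to the same set, and Equations~\eqref{eq:expand} and \eqref{eq:strict} give (i).

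The set $O$ is always irreducible, because each of its members has a directed path to $Y$ through causal nodes. Under (ii), pruning the parents of $X$ must therefore produce $O$, which gives (iii).

Now assume (iii) and let $B$ be valid. For $o\in O$ there is a path $X\leftarrow o\to\cdots\to Y$ on which $o$ is the only permitted node, so $O\subseteq B$. Suppose that $v\in B\setminus O$, and consider a walk from $Y$ that is open given $(B\setminus\{v\})\cup\{X\}$. The parents of a causal node are causal or lie in $O\cup\{X\}$. So while the walk moves against the arrows, it cannot pass beyond the causal nodes and $O\cup\{X\}$. Once it moves along an arrow it cannot turn back, as no forbidden node is conditioned on, and it stays among the forbidden nodes. It never reaches $v$, which is thus redundant. Hence $O$ is the only irreducible set, and the final claim follows from Proposition~\ref{prop:prune}.
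\end{proof}

Under (iii) every valid set contains $O$. So the asymptotically optimal set remains optimal at second order, for all parameters, only when each of its members is needed for identification anyway.

Learning the graph correctly does not remove the difficulty. For an additive effect of $Z$ in the v-structure, \citet{kuipers22} relate the crossover to the edge strengths that the AIC and BIC can detect. With an interaction, the two questions come apart. Take $p_X=\frac13$, $p_Z=\frac12$ and
\[
p(Y=1\mid X=0,Z)=0.5-0.2Z,\qquad p(Y=1\mid X=1,Z)=0.6+0.1Z .
\]
This fixed network is faithful to the v-structure, so a consistent method recovers the graph with probability tending to one. Yet $\frac23\mu_{1Z}+\frac13\mu_{0Z}$ is constant, so $L_{\{Z\}}=L_\emptyset$ by Equation~\eqref{eq:rand}. With $K_{\{Z\}}=3.045$ and $K_\emptyset=1.545$ we get
\[
V[M_{\{Z\}}]-V[M_\emptyset]=\frac{3}{2N^2}+O(N^{-3}),
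\]
and ignoring the detected edge is better at every large sample size.

\section{Discussion}

We have described what a DAG can say about the precision of stratified estimators beyond leading order. It justifies deleting covariates that are d-separated from the outcome, and it places no constraint on the ranking of the sets that remain. The crossover found by \citet{kuipers22} occurs between any two of these sets in any graph, even with binary data.

The variance differences in Theorem~\ref{thm:main} are of relative order $1/N$, as they are in the v-structure, so they are consistent with the leading order optimality of $O$. The construction uses large state spaces and rare strata, and the sample size at which the ranking sets in may be very large. It establishes what cannot be deduced from a graph, and does not describe typical networks. For a particular network, Equations~\eqref{eq:exact} to \eqref{eq:LK} allow the irreducible sets to be compared directly.

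Two questions remain. With binary nodes all rankings occur for a collider with many parents, but not for the first graph in Appendix~\ref{app:limits}, and we do not know how many states a general graph requires. We have also treated the adjustment set as fixed in advance. Choosing it from the same data adds variability that our expansion does not include.

\appendix

\section{Asymptotics of the variance}\label{app:expand}

For $k\ge1$,
\[
0\le\frac1k-\frac1{k+1}-\frac1{(k+1)(k+2)}=\frac{2}{k(k+1)(k+2)}\le\frac{8}{(k+1)(k+2)(k+3)} .
\]
Shifting the index in the binomial sum shows that
\[
E\left[\frac1{(k_\nu+1)\cdots(k_\nu+j)}\right]=\frac{\Pr(k_{\nu+j}\ge j)}{(\nu+1)\cdots(\nu+j)\,p^j}.
\]
For $j\le3$ and $p$ bounded away from zero, both $\Pr(k_{\nu+j}<j)$ and $\Pr(k_\nu=0)$ are uniformly exponentially small. Hence
\[
H_\nu(p)=\frac1{(\nu+1)p}+\frac1{(\nu+1)(\nu+2)p^2}+O(\nu^{-3}),
\]
and the right side of Equation~\eqref{eq:cell} equals
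\[
N\frac{(p+q)^2}{p}+\frac{q(p+q)}{p^2}+O(N^{-1})=N\frac{p_a}{\pi_{xa}}+\frac{1-\pi_{xa}}{\pi_{xa}^2}+O(N^{-1}).
\]
Substituting into Equation~\eqref{eq:exact} proves Equation~\eqref{eq:expand} for $\tilde M_A$. Both $M_A$ and $\tilde M_A$ lie in $[-1,1]$, and they differ with probability at most $\sum_{x,a}(1-p_a\pi_{xa})^N$. Their means and variances therefore differ by exponentially small amounts.

\section{The ordering of the irreducible sets}\label{app:order}

We prove Lemma~\ref{lem:order} with a search outwards from $Y$, in the spirit of the Bayes-Ball algorithm \citep{shachter98}.

\runin{Walks that Avoid the Exposure}
Let $B$ be irreducible and $v\in B$. There is a walk from $Y$ to $v$ that is open given $(B\setminus\{v\})\cup\{X\}$. Keep the part from its last visit to $Y$ until the next visit to $v$ or $X$. The interior of this part avoids $Y$, $v$ and $X$, so it is open given $B$. If it ended at $X$, that occurrence of $X$ would be a collider on the original walk, so the last edge would point into $X$. We would have a walk from $Y$ to $X$, open given $B$ and using no edge out of $X$, which contradicts validity. So it ends at $v$, and all its nodes after the first are covariates.

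\runin{The Search}
Fix an enumeration of the covariates. Given an irreducible set $B$, start from $Q=\emptyset$. Call a covariate $u\notin Q$ \emph{available} if it is d-connected to $Y$ given $B\cap Q$ in the subgraph induced by $Q\cup\{u,Y\}$. While there is an available covariate, take the first one, record whether it belongs to $B$, and add it to $Q$.

When the search stops, $B\subseteq Q$. Otherwise take $v\in B\setminus Q$ with the walk found above, and let $u$ be the first covariate on it outside $Q$. The part of the walk up to $u$ has its interior in $Q$ and is open given $B\cap Q$, so $u$ would be available.

\runin{The Order}
The next node to be examined, and the decision to stop, depend on $B$ only through the answers so far. The complete sequence of answers determines $B$, since $B\subseteq Q$ at the end. The searches for two distinct irreducible sets therefore agree until they examine the same node and receive different answers. List the sets in the lexicographic order of their answers, with `no' before `yes'. For $v\in B_j$, let $Q_{jv}$ be the value of $Q$ just before $v$ is added in the search for $B_j$.

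Property (i) is the availability of $v$ at that step. For (ii), let $v$ be the node at which the searches for $B_i$ and $B_j$ first disagree. As $i<j$ we have $v\in B_j\setminus B_i$, and the agreement of the earlier answers means that $B_i\cap Q_{jv}=B_j\cap Q_{jv}$. \qed

\section{The construction of a signal}\label{app:signal}

We prove Lemma~\ref{lem:signal}. Write $Q=Q_{jv}$ and $S=B_j\cap Q$, and work in the subgraph induced by $Q\cup\{v,Y\}$. The reduction of a d-connection to a tree is familiar from completeness proofs for d-separation \citep{geiger90,meek95}, and we include the argument.

\runin{The Tree}
By Lemma~\ref{lem:order}(i) there is a d-connecting path from $Y$ to $v$ given $S$. Attach to each collider a shortest directed path to $S$, called its \emph{tail}, which is a single node if the collider is in $S$. Choose the path to minimise the sum, over its colliders, of the number of nodes in their tails.

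Suppose that the tail of a collider $c$ meets the path again, first at $u$. Then $c\notin S$. Replace the section between $c$ and $u$ by the part $c\to\cdots\to u$ of the tail. The new path is d-connecting: $c$ and the inserted nodes are non-colliders outside $S$; if $u\in S$ then it was a collider and remains one; and otherwise $u$ is outside $S$ with a descendant in $S$. The collider $c$ has gone, and the only possible new collider is $u$, which has a shorter tail. This contradicts minimality.

Suppose next that the tails of two colliders $c$ and $c'$ meet, and let $u$ be the first common node along the tail of $c$. By the previous paragraph $u$ is off the path, so $c,c'\notin S$. Replacing the section between them by $c\to\cdots\to u\leftarrow\cdots\leftarrow c'$ again gives a d-connecting path with a smaller sum.

The path and its tails thus form a tree, which meets $S$ exactly in the ends $z_1,\dots,z_\ell$ of the tails, numbered in order from $Y$. The $\ell\ge0$ colliders cut the path into $\ell+1$ sections. Each section has a unique source from which its edges point away. Call these $s_0,\dots,s_\ell$, in order from $Y$, where $s_\ell$ may be $v$.

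Apart from the nodes after $s_0$ on the directed stretch from $s_0$ to $Y$, every node of the tree is in $S\cup\{v\}$ or has a descendant there. Such nodes are permitted, because $B_j$ is valid. In particular $s_0\neq Y$. Let $W$ be the last permitted node on the stretch. Its successor is forbidden and is $Y$ or an ancestor of $Y$, so it is causal, and $W\in O$. Remove the nodes after $W$ from the tree, which leaves only permitted nodes.

\runin{The Network}
Let $s_0$ equal $1$ with probability $\epsilon/2$. Let $s_1,\dots,s_\ell$ and all permitted nodes off the tree be fair coins. Let every other node be the sum modulo $2$ of its parents in the tree and an error that equals $1$ with probability $\eta\in(0,1)$. All these coins and errors are independent. This defines a positive binary network.

Each $z_i$ equals $s_{i-1}+s_i$ plus errors, modulo $2$. Given $s_0$ and all the errors, the map from $(s_1,\dots,s_\ell)$ to $(z_1,\dots,z_\ell)$ is a bijection, so the latter vector is uniform. It is therefore independent of $W$, which is a function of $s_0$ and the errors. A set $A$ as in (b) meets the tree only in $z_1,\dots,z_\ell$, and its other members are independent coins. This proves (b).

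When no error occurs, $v=s_\ell$ and $W=s_0=z_1+\dots+z_\ell+v$ modulo $2$. This sum is a function of $B_j$. As $\eta\to0$ we thus have $p(W=1)\to\epsilon/2$ and $E[(W-E[W\mid B_j])^2]\to0$. For small $\eta$ this gives (a) and the first part of (c). Finally, with $w=p(W=1)$ and $\hat W=E[W\mid B_j]$,
\[
w\max\hat W\ge E[\hat W^2]\ge w^2+\tfrac12w(1-w)\ge\tfrac12w,
\]
which is the second part of (c). \qed

\section{Limits of the ranking theorem}\label{app:limits}

In both examples $X$ is independent of the covariates, so Equation~\eqref{eq:rand} applies. We write $w_x=\{1-p(X=x)\}/p(X=x)^2$, so that $K_A=\sum_{x,a}w_x\sigma^2_{xa}$.

\runin{Binary Nodes Do Not Suffice}
In the graph $U\to Z\to Y\leftarrow X$ the irreducible sets are $\emptyset$, $\{U\}$ and $\{Z\}$. Fix $\delta>0$. We show that, for all large $N$, every binary network with table entries at least $\delta$ has
\begin{equation}\label{eq:never}
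V[M_{\{U\}}]>\min\left\{V[M_\emptyset],V[M_{\{Z\}}]\right\}.
\end{equation}
Put $\mu_x(t)=(1-t)\,p(Y=1\mid X=x,Z=0)+t\,p(Y=1\mid X=x,Z=1)$ and
\[
\Phi(t)=\sum_xw_x\mu_x(t)\{1-\mu_x(t)\}.
\]
On $[0,1]$ this function is concave and bounded below by some $\Phi_0>0$ depending only on $\delta$. Let $z=p(Z=1)$, and let $u_0\le z\le u_1$ be the two values of $p(Z=1\mid U)$, whose variance is $(z-u_0)(u_1-z)$. Up to a uniform $O(N^{-1})$, the quantity $N^2V[M_A]-NL_0$ equals $\Phi(z)$, $\Psi(u_0,u_1)$ and $\Psi(0,1)$ for $A=\emptyset$, $\{U\}$ and $\{Z\}$ respectively. Here
\[
\Psi(s,t)=\Phi(s)+\Phi(t)-\gamma(z-s)(t-z),
\]
with a common coefficient $\gamma\ge0$ that depends on $N$ and the network.

Write $u_0=(1-\xi)z$ and $u_1=z+\zeta(1-z)$ with $\xi,\zeta\in[0,1]$. The function $\Psi$ is concave in each argument, and each of $\Psi(0,z)$, $\Psi(z,1)$ and $\Psi(z,z)$ is at least $\Phi(z)+\Phi_0$. Hence
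\[
\Psi(u_0,u_1)\ge\xi\zeta\,\Psi(0,1)+(1-\xi\zeta)\{\Phi(z)+\Phi_0\}\ge\min\{\Psi(0,1),\Phi(z)\}+\delta\Phi_0,
\]
where we used $1-\xi\zeta\ge u_0/z\ge\delta$. This proves Equation~\eqref{eq:never}.

\runin{A Fixed Network Does Not Suffice}
Take the graph with edges $X\to Y$, $Z_i\to Y$ and $Z_i\to T_i\leftarrow U_i$ for $i=1,2$. The sets $\emptyset$, $A_i=\{U_i,T_i\}$ and $O=\{Z_1,Z_2\}$ are irreducible. We show that no fixed positive network, whatever its state spaces, has
\begin{equation}\label{eq:impossible}
\max\{V[M_{A_1}],V[M_{A_2}]\}<V[M_\emptyset]<V[M_O]
\end{equation}
for infinitely many $N$.

Since $\mu_{xA_i}=E[\mu_{xO}\mid A_i]$, Equation~\eqref{eq:rand} gives $L_O\le L_{A_i}\le L_\emptyset$. The second inequality in Equation~\eqref{eq:impossible} would force these to be equal, and the first would then force $K_{A_i}\le K_\emptyset$ for both $i$.

Put $s_x=V[Y\mid X=x]$ and $g_{xi}=V[\mu_{xZ_i}]$. Given $X=x$ and any value of $U_i$, the mean residual variance of $Y$ after conditioning on both $T_i$ and $Z_i$ is $s_x-g_{xi}$. This is because $U_i$ is independent of $(X,Z_i)$, and $Y$ is independent of $A_i$ given $(X,Z_i)$. Conditioning on $T_i$ alone leaves at least as much residual variance, and a sum over the values of $T_i$ is at least the corresponding weighted average. As $U_i$ has at least two values,
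\[
K_{A_i}\ge2\sum_xw_x(s_x-g_{xi}).
\]
The independence of $Z_1$ and $Z_2$ gives $g_{x1}+g_{x2}\le V[\mu_{xO}]$, and positivity gives $V[\mu_{xO}]<s_x$. Therefore $K_{A_1}+K_{A_2}>2\sum_xw_xs_x=2K_\emptyset$, a contradiction.

\end{document}
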